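# Choosing Nested Subsets with Nearly Maximum Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ nonnegative values, each with a positive weight, we wish to rank them so that, for every $m$, the first $m$ have nearly the largest weighted average of any $m$. We show that the greedy algorithm that *keeps* one score at a time achieves $8/9$ of the optimum, for all $m$ at once, in total time $O(n\log n)$. The greedy algorithm that *drops* one score at a time guarantees only $1/k$ of the optimum after $k$ drops. Both ratios are tight, and no method producing a single ranking can guarantee more than $\sqrt2-1/2\approx0.914$. We also show that $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$ rankings are sufficient, and in the worst case necessary, for one of them to be within a factor $1-\epsilon$ of optimal at each $m$.

## 1 Introduction

An instructor who lets students drop some homework scores may not decide how many until the end of the term. It would be convenient to list each student's scores from most to least useful, so that any number can be dropped from the end of the list. When all assignments have the same weight, sorting does this perfectly. When the weights differ, a score that should be dropped if one drop is allowed may have to be restored if two are allowed. How much must a student lose by committing to one list?

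Formally, we have a set $S$ of $n$ *scores* $\langle v_i,w_i\rangle$, with values $v_i$ and weights $w_i>0$. Except in Corollary 1, we assume that $v_i\ge0$. We call $v_i/w_i$ the *ratio* of score $i$. For a nonempty $T\subset S$ we write $V(T)$ and $W(T)$ for its total value and weight, and define

$$A(T)=\frac{V(T)}{W(T)},\qquad A_m=\max_{|T|=m}A(T).\tag{1}$$

A *ranking* is an ordering of $S$. We want its first $m$ scores to have average close to $A_m$, for every $m$.

Eppstein and Hirschberg [4] showed how to compute any one $A_m$ in linear time. They also mentioned two greedy algorithms, each of which produces a ranking. One starts from $S$ and repeatedly drops the score whose removal leaves the best average. The other, which they call the dual greedy approach, starts from the empty set and repeatedly keeps the score whose addition gives the best average. They set both aside with a four-score example in which the optimal sets are not nested.

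Kane and Kane [7] discuss further examples of this kind. Lozovskiy [10] studied the second algorithm for the corresponding minimization problem, and showed that it is exact for $m=2$ and that no set disjoint from its answer is better. The problem also arises in finding the observations with the most influence on a regression coefficient, where Konrad and Kuschnig [8] report that non-nested optima are common in real data. Rankings whose prefixes are all nearly optimal are known for matchings [5] and for broad classes of monotone objectives [1], but an average is not monotone. We know of no earlier worst-case approximation ratio for either greedy algorithm, or for any other ranking, measured against $A_m$.

We prove the following results. First, dropping $k$ scores greedily gives at least $1/k$ of the optimal average, and this is tight for every $k$.

Second, keeping scores greedily gives at least $8/9$ of the optimal average for every $m$, however uneven the weights may be. This is our main result, and it too is tight. It implies that when grades lie between 0 and 100 percent, the greedy list never costs a student more than 2.95 percentage points.

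Third, on some inputs no ranking does better than a ratio arbitrarily close to $\sqrt2-1/2$. The best guarantee for a single ranking therefore lies between $0.888$ and $0.915$. We do not determine its exact value.

Finally, we ask how many rankings are needed if for each $m$ we may use the best of them, and may lose only a factor $1-\epsilon$. The worst-case answer is $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$. The upper bound is independent of $n$ and of the weights. The lower bound, including its logarithm, holds even when all weights are within a factor of three of each other.

## 2 Costs and greedy choices

We use the standard linearization of a ratio [3, 4]. Define the *cost* of score $i$ at $x$ to be the increasing linear function $g_i(x)=xw_i-v_i$. The total cost of a set is

$$\sum_{i\in T}g_i(x)=W(T)\,\bigl(x-A(T)\bigr).\tag{2}$$

Thus a set has average at least $x$ iff its cost at $x$ is at most zero. In particular, the optimal sets of size $m$ are exactly the cheapest sets of that size at $x=A_m$. Greedy choices can be described in the same terms.

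**Lemma 1.** *Let $i,j\notin B$ and $x=A(B+j)$. Then $A(B+i)\le x$ iff $g_i(x)\ge g_j(x)$.*

**Proof:** The cost of $B+j$ at $x$ is zero, so the cost of $B+i$ at $x$ is $g_i(x)-g_j(x)$. □

We will also use the fact that $A_1\ge A_2\ge\dots\ge A_n$. It holds because removing a score of smallest ratio from a set cannot lower its average. In both greedy algorithms, ties may be broken arbitrarily.

## 3 Dropping scores greedily

**Theorem 1.** *For $1\le k<n$, the scores remaining after $k$ greedy drops have average at least $A_{n-k}/k$. For no $k$ can the factor $1/k$ be increased.*

**Proof:** Suppose that a step drops $f$ and leaves a set $N$ of average $x$. By Lemma 1, $g_f(x)\ge g_i(x)$ for all $i\in N$. These costs $g_i(x)$ add to zero, so $g_f(x)\ge0$. Hence $f$ has ratio at most $x$, and the average never decreases from one step to the next.

Let $T$ be an optimal set of size $n-k$, with average $A^*$. If no member of $T$ is dropped we are done. Otherwise let $f$ be the last member of $T$ to be dropped, and let $N$ and $x$ be as above. The set $N-T$ has at most $k$ members, so its cost at $x$ is at most $kg_f(x)$. The cost of $N\cap T$ at $x$ is therefore at least $-kg_f(x)$. The members of $T$ dropped before $f$ have ratio at most $x$, so the cost of $T-f$ at $x$ is also at least $-kg_f(x)$. Since $A^*\ge x$ and costs are increasing,

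$$0=\sum_{i\in T}g_i(A^*)\ \ge\ g_f(A^*)-kg_f(x)=w_f(A^*-kx)+(k-1)v_f .$$

Thus $A^*\le kx$, and the final average is at least $x$.

Tightness is trivial for $k=1$. For $k\ge2$ take $\langle1,\gamma\rangle$, $\langle0,1\rangle$, and $k$ copies of $\langle M,kM\rangle$, where $\gamma>0$ is small and $M\to\infty$. Dropping the first score leaves an average below $1/k$. Dropping the second score, or one of the copies, leaves respectively

$$\frac1k+\frac{1-\gamma/k+o(1)}{k^2M}\qquad\text{or}\qquad\frac1k+\frac{1-\gamma/(k-1)+o(1)}{k^2M}.$$

So the algorithm begins by dropping $\langle0,1\rangle$. Its final pair of scores contains a copy of $\langle M,kM\rangle$ and has average tending to $1/k$, while $A_2\ge1/(1+\gamma)$. □

## 4 Keeping scores greedily

We now turn to the algorithm shown in Figure 1.

```
Keep(S):
    V ← 0
    W ← 0
    while S is nonempty do
        find i ∈ S maximizing (V + v_i)/(W + w_i)
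        remove i from S and append it to the ranking
        V ← V + v_i
        W ← W + w_i
    return the ranking
```

Figure 1. Ranking by keeping one score at a time.

Number the scores in the order in which they are chosen. Let $V_j$ and $W_j$ be the total value and weight of the first $j$ scores, and put $a_j=V_j/W_j$ and $c_j=g_j(a_j)$.

**Lemma 2.** *For $i\ge j$ we have $g_i(a_j)\ge c_j\ge0$. Moreover $a_1\ge a_2\ge\dots\ge a_n$.*

**Proof:** The first inequality is Lemma 1. We have $c_1=0$. If $c_j\ge0$, then $g_{j+1}(a_j)\ge0$, so score $j+1$ has ratio at most $a_j$. The new average $a_{j+1}$ lies between this ratio and $a_j$, which gives $a_{j+1}\le a_j$ and $c_{j+1}\ge0$. □

Fix $m$, write $a=a_m$ and $A^*=A_m$, and assume that $A^*>a$. Then $m<n$. Let $t$ be the smallest cost at $A^*$ of a score numbered above $m$. By Lemma 2 such scores have nonnegative cost at $a$, so $t>0$. For $j\le m$, define the *loss* of score $j$ to be $\max\{0,\,g_j(A^*)-t\}$.

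**Lemma 3.** *The total loss of scores $1,\dots,m$ is at least $(A^*-a)W_m$.*

**Proof:** At $A^*$, the first $m$ scores have cost $(A^*-a)W_m$ and an optimal set has cost zero. The optimal set is obtained by exchanging some of the first $m$ scores for scores of cost at least $t$. Each exchange saves at most the loss of the score removed. □

To bound the losses from above, we compare all the cost functions with a single line. Consider the lines $\ell(x)=t+s(x-A^*)$ for which

$$\ell(0)\le0\qquad\text{and}\qquad\ell(a_j)\ge c_j\ \text{ for all }j\le m.\tag{3}$$

By Lemma 2, the cost function of the score defining $t$ is such a line. We choose the one of smallest slope $s$, which is positive since $s\ge t/A^*$. Decreasing $s$ lowers the line only to the right of $A^*$, and raises it at zero. So for our choice, either $\ell(0)=0$, or $\ell(a_q)=c_q$ for some $q$ with $a_q>A^*$.

Dividing all values and weights by $s$ changes no averages, so we may assume that

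$$\ell(x)=x-r,\qquad t=A^*-r .$$

Here $0\le r\le a$, by (3) and $c_m\ge0$. For $j\le m$ put $\phi_j=g_j-\ell$ and $d_j=\phi_j(r)=rw_j-v_j$. Then $\phi_j$ is a linear function with $\phi_j(a_j)\le0$, and the loss of $j$ is the positive part of $\phi_j(A^*)$.

Call score $j\le m$ *low* if $d_j>0$, that is, if its ratio is less than $r$. Call it *early* if $a_j\ge A^*$ and *late* otherwise. Since $a_1=A_1\ge A^*$, the early scores are $1,\dots,p$ for some $1\le p<m$. Define

$$h_j=V_j-rW_j=W_j\,\ell(a_j)=-\sum_{i\le j}d_i ,$$

and write $h=h_p$. Note that $h>0$.

**Lemma 4.** *No late score is low, and $a>r$. The total loss of the late scores is at most*

$$(A^*-a)W_m-h\,\frac{A^*-a}{a-r}.$$

**Proof:** If $r=0$, no score is low. Otherwise $\ell(a_q)=c_q$ for some $q$ with $a_q>A^*$. For late $j$, Lemma 2 gives $\phi_j(a_q)\ge0$, while $\phi_j(a_j)\le0$ and $a_j<a_q$. So $\phi_j$ is nondecreasing, and $d_j=\phi_j(r)\le0$. In either case $W_m(a-r)=h_m\ge h>0$.

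For late $j$, the function $\phi_j$ is nonpositive at $r$ and at $a_j$, and hence at $a$. By linearity,

$$\phi_j(A^*)=\frac{A^*-r}{a-r}\,\phi_j(a)-\frac{A^*-a}{a-r}\,\phi_j(r)\ \le\ -d_j\,\frac{A^*-a}{a-r}.$$

The right side is nonnegative, so it bounds the loss of $j$. The result follows because the sum of $-d_j$ over late $j$ is $h_m-h=W_m(a-r)-h$. □

An early score that is not low has $\phi_j\le0$ at $r$ and at $a_j\ge A^*$, and so has no loss. It remains to deal with the low scores. For each of these $\phi_j$ is decreasing, with a root $x_j$ in $(r,a_j]$. Let $D$ be the sum of $d_j$ over all low scores, and let $z$ be the largest of their roots.

The next lemma is the main step. It says that the larger $z$ is, the smaller $D$ must be. The proof follows the quantity $W_jc_j=V_jw_j-W_jv_j$, which is twice the area swept out by the vector $(W,V)$ in step $j$.

**Lemma 5.** *If there is a low score, then $D\le hr/(z-r)$.*

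**Proof:** Let $\delta=(z-r)/z$, so that $0<\delta\le1$. Let $H_j$ be the sum of $-d_i$ over those $i\le j$ that are not low. All low scores are early, so $H_p=h+D$, and the claim is equivalent to $h\ge\delta H_p$.

Let $J$ be a low score with $x_J=z$. Since $a_J\ge z$ and $v_J\ge0$,

$$\frac{c_J}{a_J}=w_J-\frac{v_J}{a_J}\ \ge\ \frac{g_J(z)}{z}=\frac{\ell(z)}{z}=\delta.\tag{4}$$

For every $i\ge J$, Lemma 2 now gives $a_Jw_i\ge g_i(a_J)\ge c_J\ge\delta a_J$, so $w_i\ge\delta$.

We show by induction that every low score $b\ge J$ satisfies

$$W_bc_b\ge\delta H_b.\tag{5}$$

For $b=J$, (4) gives $W_Jc_J\ge\delta V_J$, and $V_J\ge H_J$ because $-d_i\le v_i$ and all values are nonnegative. Suppose that (5) holds for $b$, and let $b'$ be the next low score. Then

$$W_{b'}c_{b'}=V_{b'}w_{b'}-W_{b'}v_{b'}=W_b\,g_{b'}(a_b)+\sum_{b<i<b'}(v_iw_{b'}-w_iv_{b'}).$$

The first term on the right is at least $W_bc_b$ by Lemma 2. The scores $i$ in the sum are not low, and $v_{b'}<rw_{b'}$, so each contributes at least $w_{b'}(-d_i)\ge\delta(-d_i)$. This proves (5) for $b'$.

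Finally let $b$ be the last low score. By (3) and (5), $h_b=W_b\,\ell(a_b)\ge W_bc_b\ge\delta H_b$. Therefore $h=h_b+(H_p-H_b)\ge\delta H_p$. □

**Lemma 6.** *The total loss of the early scores is at most $\dfrac{hr}{4(A^*-r)}$.*

**Proof:** A low score has $\phi_j(A^*)=d_j(x_j-A^*)/(x_j-r)$, and this fraction increases with $x_j$. So there is no loss unless there is a low score and $z>A^*$. In that case, by Lemma 5, the total loss is at most

$$D\,\frac{z-A^*}{z-r}\ \le\ hr\,\frac{z-A^*}{(z-r)^2}.$$

Now use $(z-r)^2\ge4(z-A^*)(A^*-r)$. □

**Theorem 2.** *The algorithm of Figure 1 satisfies $a_m\ge\frac89A_m$ for every $m$, and can be implemented in time $O(n\log n)$. For no $n>m\ge3$ can the factor $8/9$ be increased.*

**Proof:** We may assume that $A^*>a$. Combining Lemmas 3, 4, and 6 and dividing by $h$ gives

$$\frac{A^*-a}{a-r}\le\frac{r}{4(A^*-r)}.$$

This rearranges to

$$a\ \ge\ \frac{(2A^*-r)^2}{4A^*-3r}\ =\ \frac89A^*+\frac{(2A^*-3r)^2}{9\,(4A^*-3r)}\ \ge\ \frac89A^*.$$

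For the time bound, view the remaining scores as points $(w_i,v_i)$. Each step seeks the line of largest slope from $(-W,-V)$ to one of these points, all of which lie strictly to its right. This is a tangent query to their convex hull. The data structure of Brodal and Jacob [2] answers such queries in $O(\log n)$ time, and inserts or deletes a point in $O(\log n)$ amortized time.

For tightness take $\langle1,\gamma\rangle,\langle0,1-\gamma\rangle,\langle1,2\rangle,\langle1,2\rangle$ with $\gamma>0$ small. The algorithm chooses them in this order, so $a_3=2/3$, while $A_3\ge3/(4+\gamma)$. The quotient tends to $8/9$ as $\gamma\to0$. For larger $m$ and $n$, split the first score into $m-2$ equal parts and add more copies of $\langle1,2\rangle$. □

The algorithm only compares averages. We can therefore apply the theorem after any transformation of the scores that preserves the order of averages. This gives an additive bound, which also allows negative values.

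**Corollary 1.** *Suppose that the values are arbitrary reals and that all ratios lie in $[\alpha,\beta]$. Then for every $m$,*

$$A_m-a_m\le(17-12\sqrt2)(\beta-\alpha),$$

*and the constant $17-12\sqrt2=0.02943\ldots$ is best possible for this algorithm.*

**Proof:** By taking a limit we may assume that all ratios are less than $\beta$. Replace each $\langle v,w\rangle$ by $\langle v-\alpha w,\ \beta w-v\rangle$. The new values are nonnegative and the new weights positive. An average $\alpha+u(\beta-\alpha)$ becomes $u/(1-u)$, so the greedy choices are unchanged. If $y$ is the new optimal average, Theorem 2 gives

$$\frac{A_m-a_m}{\beta-\alpha}\le\frac{y}{1+y}-\frac{8y}{9+8y}=\frac{y}{9+17y+8y^2}\le\frac1{17+12\sqrt2}=17-12\sqrt2 .$$

The last inequality is an equality at $y=3\sqrt2/4$. To approach the bound, multiply the values in the tight example above by $\sqrt2$, and then replace each $\langle v,w\rangle$ by $\langle v,v+w\rangle$. □

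## 5 Limits of a single ranking

A small change to the same example shows that most of the greedy algorithm's loss is unavoidable.

**Theorem 3.** *For every $\rho>\sqrt2-1/2$ there are four scores such that, in every ranking, the first $m$ scores have average less than $\rho A_m$ for some $m$.*

**Proof:** Let $w=1+\sqrt2$, and take $\langle1,\gamma\rangle$, $\langle0,1\rangle$, and two copies of $\langle w/2,w\rangle$, with $\gamma\to0$. Since $A_1=1/\gamma$, the ranking must begin with $\langle1,\gamma\rangle$. In the limit, $A_2=1$ and $A_3=(1+w)/2w$.

If the second score is $\langle w/2,w\rangle$, then at $m=2$ the ranking achieves a fraction $1/w+1/2=\sqrt2-1/2$ of the optimum. If it is $\langle0,1\rangle$, then at $m=3$ the ranking achieves a fraction

$$\frac{1+w/2}{1+w}\cdot\frac{2w}{1+w}=1-\frac1{(1+w)^2}=\sqrt2-\frac12 .\qquad□$$

## 6 Several rankings

To get closer to the optimum we must use more than one ranking. Fix $0<\epsilon\le1/2$, and say that a ranking *serves* $m$ if its first $m$ scores have average at least $(1-\epsilon)A_m$.

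The idea is to divide the sizes $m$ into blocks, within which the optimal sets have nearly equal weight. One sorted order handles a whole block, with an error that is quadratic in the width of the block. Blocks of very different weight can then share a ranking. Combining solutions at geometrically growing scales is a standard device for incremental problems [9], and distributing them by residue class is the shifting technique of [6].

Let $X_m(x)$ be the set of the $m$ cheapest scores at $x$, with ties broken by a fixed order. Then $T_m=X_m(A_m)$ is an optimal set of size $m$.

**Lemma 7.** *If $m\le M$, then $W(T_m)\le W(X_m(A_M))\le W(T_M)$ and $V(T_m)\le V(T_M)$.*

**Proof:** Let $X=X_m(A_M)$, which is a subset of $T_M$. If $A_M=A_m$ then $X=T_m$. Otherwise $0\le A_M<A_m$. Put $\Delta W=W(X)-W(T_m)$ and $\Delta V=V(X)-V(T_m)$. Since $X$ is cheapest at $A_M$ and $T_m$ is cheapest at $A_m$, we have $A_M\Delta W\le\Delta V\le A_m\Delta W$. Hence $\Delta W\ge0$ and $\Delta V\ge0$. □

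Let $\eta=\sqrt{\epsilon/2}$. For each integer $b$, let *block* $b$ consist of the sizes $m$ for which

$$(1+\eta)^b\le W(T_m)<(1+\eta)^{b+1}.$$

By Lemma 7, the nonempty blocks are consecutive intervals of sizes.

**Lemma 8.** *Let $M$ be the largest size in block $b$, and let $Y$ be any set of weight at most $\eta^2(1+\eta)^b$. Then $A(Y\cup X_m(A_M))\ge(1-\epsilon)A_m$ for every $m$ in the block.*

**Proof:** Write $x=A_M$ and $X=X_m(x)$. By Lemma 7, $W(T_m)\ge(1-\eta)W(X)$ and $x\ge(1-\eta)A_m$. Since $X$ costs no more than $T_m$ at $x$, equation (2) gives

$$A(X)-x\ \ge\ (A_m-x)\,\frac{W(T_m)}{W(X)}\ \ge\ (1-\eta)(A_m-x).$$

Thus $A_m-A(X)\le\eta(A_m-x)\le\eta^2A_m$. Adding $Y$ does not decrease the total value, and it multiplies the total weight by at most $1+\eta^2$. The resulting average is at least $(1-\eta^2)^2A_m\ge(1-\epsilon)A_m$. □

**Theorem 4.** *Every set of scores has $O(\epsilon^{-1/2}\log(1/\epsilon))$ rankings that together serve every $m$.*

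**Proof:** Let $R$ be the least integer with $(1+\eta)^R\ge1+2/\eta^2$. This has the stated order. For each residue class modulo $R$ we build one ranking, by processing the nonempty blocks of that class in increasing order.

Suppose that block $b$ consists of the sizes $m_0,\dots,M$. Write $X_m=X_m(A_M)$, and let $Y$ be the set of scores already listed. We first append $X_{m_0}-Y$ in order of decreasing ratio. We then append the unlisted members of $X_{m_0+1},\dots,X_M=T_M$, in that order. After the last block, any remaining scores are appended arbitrarily.

The set $Y$ is a union of one optimal set from each earlier block of the class, so

$$W(Y)\le\sum_{j\ge1}(1+\eta)^{b+1-jR}\le\eta^2(1+\eta)^b ,$$

and Lemma 8 applies. We claim that once block $b$ has been processed, each nonempty prefix $P$ of the list has $A(P)\ge(1-\epsilon)A_{m'}$ for some $m'$ in the block with $m'\le\max\{|P|,m_0\}$. There are three cases.

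If $P\subset Y$, the claim holds with $m'=m_0$, by induction on the blocks and because $A_m$ is nonincreasing.

If $Y\subset P\subset Y\cup X_{m_0}$, consider costs at $(1-\epsilon)A_{m_0}$. Both $Y$ and $Y\cup X_{m_0}$ have cost at most zero. Among the scores appended between them, those of negative cost come first. So $P$ has cost at most zero, and again we may take $m'=m_0$.

Any longer prefix has the form $Y\cup X_{m'}$ with $m'\le|P|$, and Lemma 8 gives the claim.

The list now has length at least $M$, so by the claim it serves every size in the block. □

## 7 A matching lower bound

The logarithm in Theorem 4 arises because a ranking is not reused until its old contents have become negligible. We now construct an input on which this delay is necessary.

The input has logarithmically many *phases*, each containing on the order of $\epsilon^{-1/2}$ *checkpoints*. Within a phase, the optimal set steadily gives up copies of one score, and it takes copies back before the next phase. From each phase to the next, it also permanently gives up a small group of other scores. The first effect separates checkpoints in the same phase, and the second separates different phases.

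It is convenient to use the parameter $\tau=1/x$, and in this section to take the cost of score $i$ to be $w_i-\tau v_i$. A set $N$ then has cost $W(N)(1-\tau A(N))$. Let $s\ge12$ be an integer, and put

$$E=\lfloor\log_{12}s\rfloor,\qquad\sigma=4^{-E}/10,\qquad\lambda(\tau)=1-\sigma\tau .$$

For $1\le e\le E$, the checkpoints of phase $e$ are

$$\tau_{e,j}=4^e\Bigl(1+\frac j{8s}\Bigr),\qquad0\le j\le s .$$

For $j\ge1$ let $\theta_{e,j}$ be the midpoint of $\tau_{e,j-1}$ and $\tau_{e,j}$. Up to the last checkpoint we have $71/80\le\lambda\le1$. The scores are as follows.

| kind | score | number of copies |
|---|---|---|
| base | $\langle1,1\rangle$ | $3/2$ |
| neutral | $\langle\sigma,1\rangle$ | $2\cdot6^E$ |
| entering, for $1\le e\le E$ and $1\le j\le s$ | $\langle4^{-e},\ \lambda(\theta_{e,j})+4^{-e}\theta_{e,j}\rangle$ | $6^e/(2s)$ |
| leaving, for $1\le e<E$ | $\langle0,\ \lambda(2\cdot4^e)\rangle$ | $1/E$ |

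These numbers of copies, and the numbers $q_{e,j}$ defined below, are rational. The actual input multiplies them all by a common denominator, and we measure all counts and totals in that unit. Every weight lies between $7/8$ and $17/8$.

A neutral score has cost $\lambda(\tau)$. The cost of an entering score exceeds this by $(4^{-e}-\sigma)(\theta_{e,j}-\tau)$, and the cost of a leaving score exceeds it by $\sigma(\tau-2\cdot4^e)$. So at checkpoint $\tau_{e,j}$ the scores cheaper than a neutral score are the base scores, the entering scores whose $\theta$ has been passed, and the leaving scores of types $e$ and above. Let $T_{e,j}$ consist of all these, together with $q_{e,j}$ neutral scores, where $q_{e,j}$ is chosen to make the total cost zero.

**Lemma 9.** *We have $0<q_{e,j}<2\cdot6^e$. The set $T_{e,j}$ is optimal for its size, has average $1/\tau_{e,j}$, and has weight less than $2\cdot6^e$. For $j\ge1$,*

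$$q_{e,j-1}-q_{e,j}>\frac{6^e}{5s}.$$

**Proof:** Let $-\Phi_{e,j}$ be the cost at $\tau_{e,j}$ of the base and entering scores in $T_{e,j}$. The total value of these scores grows from $(3/2)^e$ to $(3/2)^{e+1}$ during phase $e$. In particular $\tau_{e,j}$ times this value is at most $\frac{27}{16}6^e$, and so is $\Phi_{e,j}$.

Consider the step from $j-1$ to $j$. The parameter grows by $4^e/(8s)$, so the scores already present increase $\Phi$ by between $\frac18$ and $\frac3{16}$ times $6^e/s$. Each new entering score has cost $\lambda(\theta_{e,j})-1/(16s)$, which lies in $[7/8,1]$. Together they decrease $\Phi$ by between $\frac7{16}$ and $\frac12$ times $6^e/s$. Therefore

$$\frac14\cdot\frac{6^e}s\ \le\ \Phi_{e,j-1}-\Phi_{e,j}\ \le\ \frac38\cdot\frac{6^e}s .\tag{6}$$

We also have $\Phi_{1,0}=\frac34\cdot6$ and $\Phi_{e+1,0}=\Phi_{e,s}+\frac{23}{32}6^{e+1}$. By induction, $\Phi_{e,j}\ge\frac{11}{32}6^e>1$.

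The leaving scores in $T_{e,j}$ have a total cost $L_e\in[0,1]$ that does not depend on $j$, and

$$\lambda(\tau_{e,j})\,q_{e,j}=\Phi_{e,j}-L_e .$$

This gives the bounds on $q_{e,j}$, so $T_{e,j}$ exists. It is a cheapest set of its size and has cost zero, so it is optimal, with average $1/\tau_{e,j}$. Its weight is $\tau_{e,j}V(T_{e,j})\le\frac{27}{16}6^e+q_{e,j}/8<2\cdot6^e$.

Finally, $\lambda$ falls by at most $1/(80s)$ in one step, so (6) gives

$$\lambda(\tau_{e,j-1})\,(q_{e,j-1}-q_{e,j})\ \ge\ \frac{6^e}{4s}-\frac{q_{e,j}}{80s}\ >\ \frac{6^e}{5s}.$$

The last claim follows since $0<\lambda\le1$. □

**Lemma 10.** *Let $\epsilon\le1/(1000s^2)$, and let $N$ be a set of the same size as $T_{e,j}$ with $A(N)\ge(1-\epsilon)A(T_{e,j})$. Then the symmetric difference of the two sets contains fewer than $6^e/(10s)$ non-neutral scores, and their numbers of neutral scores differ by less than $6^e/(10s)$.*

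**Proof:** At any checkpoint, the cost of a non-neutral score differs from $\lambda$ by at least $1/(18s)$. For base scores the difference is at least $3$. For entering scores of phase $f$ it is at least $\frac9{10}4^{-f}\cdot4^f/(16s)$. For leaving scores it is at least $3\sigma\ge3/(10s)$.

Because the two sets have the same size, the cost of $N$ at $\tau_{e,j}$ is the sum of these absolute differences over the symmetric difference. This cost is also $W(N)(1-\tau_{e,j}A(N))\le\epsilon W(N)$, and $W(N)\le\frac{17}7W(T_{e,j})<5\cdot6^e$. So the symmetric difference has at most $90s\epsilon\cdot6^e<6^e/(10s)$ non-neutral scores. The statement about neutral scores follows from the equality of sizes. □

**Theorem 5.** *For $0<\epsilon\le1/2$ there is a set of scores for which $\Omega(\epsilon^{-1/2}\log(1/\epsilon))$ rankings are needed to serve every $m$. The scores can be taken to satisfy $0\le v_i\le w_i$, with all weights within a factor of three of each other.*

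**Proof:** We may assume that $s=\lfloor(1000\epsilon)^{-1/2}\rfloor$ is at least $12$. There are $E(s+1)$ checkpoints, and we show that no ranking serves the sizes $|T_{e,j}|$ of two of them.

The optimal average strictly decreases from one checkpoint to the next, so these sizes strictly increase. A ranking that serves $(e,j)$ and a later checkpoint $(e',j')$ therefore has prefixes $N\subset N'$ to which Lemma 10 applies.

If $e=e'$, then $N$ has more than $q_{e,j}-6^e/(10s)$ neutral scores and $N'$ has fewer than $q_{e,j'}+6^e/(10s)$. By Lemma 9, $N$ has more neutral scores than $N'$, a contradiction.

If $e<e'$, consider the $1/E$ leaving scores of type $e$. All of them are in $T_{e,j}$ and none is in $T_{e',j'}$. Since $E\cdot6^E\le12^E\le s$, the error allowed by Lemma 10 is less than $1/(10E)$. So $N$ contains more than nine tenths of these scores and $N'$ contains less than one tenth, again a contradiction. □
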